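# On EFX and Fractionally Pareto-Optimal Allocations with Personalized Bi-Valued Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider indivisible goods and additive *personalized bi-valued utilities*: agent $i$ values each good at $a_i$ or $b_i$, where $a_i>b_i>0$, and $r_i=a_i/b_i$ is her *ratio*. Jin and Tao proved that EFX allocations exist in this setting, and gave an instance in which none of them is fractionally Pareto-optimal (fPO). We determine the extent of this conflict.

Call a set $R$ of ratios *separated* if each of the open intervals $(2,\infty),(\frac32,2),(\frac43,\frac32),\ldots$ contains at most one member of $R$. We show that all instances with ratios in $R$ admit an EFX and fPO allocation if and only if $R$ is separated. For rational ratios, this is also a complexity dichotomy. If $R$ is separated, such an allocation can be found in polynomial time. Otherwise, deciding whether one exists is NP-complete, even when all agents but one share a ratio.

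For arbitrary ratios, some fPO allocation is $(\varphi-1)$-EFX, where $\varphi-1\approx0.618$, and no larger constant is possible even for two agents. If EF1 is also required, the best constant is exactly $1/2$. Both guarantees are achieved in polynomial time for rational ratios.

## 1 Introduction

A basic question in fair division is how much fairness survives when $m$ indivisible goods must be allocated efficiently among $n$ agents. We study it for the efficiency criterion *fractional Pareto-optimality* and the fairness criterion *EFX*.

**Fractional Pareto-optimality.** An allocation is Pareto-optimal (PO) if no reallocation helps some agent and hurts none. It is fractionally Pareto-optimal (fPO) if this remains true when the reallocation may split goods. Market-based algorithms deliver the stronger guarantee [3], and a linear program can verify it. In contrast, verifying PO is coNP-complete even for the utilities considered here [12].

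**EFX and its relaxations.** Envy-freeness up to any good (EFX) [6] asks that envy vanish whichever good is removed from the envied bundle. It is commonly weakened in two ways. EF1 asks this only for some good, and $\alpha$-EFX tolerates a multiplicative loss of $\alpha$.

**Personalized bi-valued utilities.** When all agents use the same two values, EFX and fPO are compatible [4, 10, 16]. Jin and Tao [12] let each agent have her own two values. They proved that EFX allocations still exist, and asked whether PO can be added. Davidiuk and Ignatiev [8] recently showed that it can.

The next strengthening, from PO to fPO, is ruled out by an example of Jin and Tao with ratios $3$ and $6$. That example does not tell us which ratios cause the conflict, or how much fairness it costs. We answer both questions.

### 1.1 Our Results

Our first set of results identifies the ratios for which EFX and fPO are compatible. Consider the open intervals

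$$I_0=(2,\infty),\qquad I_h=\left(\frac{h+2}{h+1},\ \frac{h+1}{h}\right)\quad(h=1,2,\ldots).$$

A set $R\subseteq(1,\infty)$ is *separated* if each $I_h$ contains at most one member of $R$. The endpoints $2,\frac32,\frac43,\ldots$ are unrestricted.

- If $R$ is separated, every instance with ratios in $R$ has an EFX and fPO allocation. For rational ratios, one can be computed in polynomial time (Theorem 3(c)).
- If $R$ is not separated, some two-agent instance with ratios in $R$ has no such allocation (Theorem 1(c)). If $R$ consists of rationals, deciding existence is NP-complete, even when all agents but one have the same ratio (Theorem 2).

For example, the ratios $\{1.4,1.7,2,100\}$ always allow EFX and fPO, whereas $\{1.7,1.8\}$ do not. The positive side contains the ordinary bi-valued case. It also contains all instances in which each agent's two values are consecutive positive integers.

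To see where the intervals come from, take two agents with ratios $r<r'$ who agree on which goods are large. Suppose the agent with ratio $r'$ holds $h$ more large goods than the other, who holds at least one. Then fPO sends every small good to the agent with ratio $r$, and EFX allows her at most $hr'+1$ of them. She could instead surrender a large good, but then EFX requires her to hold at least $(h+1)r$ small goods. With $h+2$ small goods, both options fail precisely when $r,r'\in I_h$. Our algorithm shows that more agents and arbitrary sets of large goods create no further bad sets of ratios.

Our second set of results gives the exact cost of fPO for arbitrary ratios. Let $\varphi=(1+\sqrt5)/2$.

- The largest $\alpha$ for which an $\alpha$-EFX and fPO allocation always exists is $\varphi-1$.
- The largest $\alpha$ for which an $\alpha$-EFX, EF1 and fPO allocation always exists is $1/2$.

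The impossibility parts use two agents with integer ratios (Theorem 1). The matching allocations can be computed in polynomial time for rational ratios (Theorem 3).

### 1.2 Related Work

**Existential results.** For a common pair of values, maximum Nash welfare allocations are EFX and PO [1]. For personalized values, the existence of EFX allocations is due to [12] and, independently, [5]. In that setting maximum Nash welfare is $2/3$-EFX, and this is tight [15]. That rule guarantees PO, and our Theorem 1 shows that no fPO rule can match its factor. EFX and fPO can also conflict with two types of goods [7]. For general positive additive utilities, even EFX and PO can conflict [17].

**Computational results.** Garg and Murhekar [10] proposed an algorithm for EFX and fPO with a common pair of values. Liu and Zhang [16] showed that it may fail to terminate and gave a replacement; another algorithm appears in [4]. For personalized values, EF1 and fPO can be achieved in polynomial time [11], also with equal bundle sizes [14]. We know of no earlier theorem guaranteeing EFX and fPO for a set of two or more ratios, and of no earlier constant approximation of EFX under fPO for personalized bi-valued goods.

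**Other related work.** The closest algorithm is that of Davidiuk and Ignatiev [8]. It too assigns large goods first, holds places for small goods, raises a common threshold, and compensates an agent of smaller ratio who gives up a large good. As they point out, their certificate yields PO but not fPO. Bounding envy through prices goes back to [3], and our two-agent instances generalize the example in [12]. The factor $\varphi-1$ is also known for general additive utilities when no efficiency is required [2].

## 2 Preliminaries

Let $N=\{1,\ldots,n\}$ be the agents and $M$ the set of $m$ goods. None of our criteria changes when an agent's utility is rescaled. We therefore describe agent $i$ by a ratio $r_i>1$ and a set $L_i\subseteq M$ of goods that are *large* for her. Her additive utility $u_i$ equals $r_i$ on each large good and $1$ on each other good, which we call *small* for her.

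An allocation $\mathbf X=(X_1,\ldots,X_n)$ partitions $M$, and a partial allocation partitions a subset of $M$. We write $X_j-g$ for $X_j\setminus\{g\}$. An allocation is:

- *$\alpha$-EFX* if $u_i(X_i)\ge\alpha\,u_i(X_j-g)$ for all $i\ne j$ and $g\in X_j$, and *EFX* if this holds with $\alpha=1$;
- *EF1* if, for all $i\ne j$ with $X_j\neq\emptyset$, some $g\in X_j$ satisfies $u_i(X_i)\ge u_i(X_j-g)$;
- *fPO* if no fractional allocation gives every agent at least her current utility and some agent more.

Agent $i$ *strongly envies* $j$ if $u_i(X_j-g)>u_i(X_i)$ for some $g\in X_j$.

If there are weights $w_i>0$ such that every good $g$ goes to an agent maximizing $w_iu_i(g)$, then the allocation is fPO. Indeed, it maximizes $\sum_iw_iu_i$ over all fractional allocations. In the other direction, we need only the following fact.

**Lemma 1.** *Let $\mathbf X$ be fPO and $r_i>r_j$. If $X_j$ contains a good that is large for $i$, then every good in $X_i$ is large for $i$.*

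*Proof.* Otherwise, let $i$ trade a good that is small for her for a $1/r_j$ fraction of that good in $X_j$. Agent $j$ gains at least $1$ and loses at most $1$. Agent $i$ gains $r_i/r_j-1>0$. ∎

We have $r\in I_h$ exactly when

$$hr<h+1\qquad\text{and}\qquad(h+1)r>h+2.\tag{1}$$

Hence $R$ is separated if and only if, for all $\rho<r$ in $R$, the closed interval $[\rho,r]$ contains a number $1+1/\gamma$ with $\gamma$ a positive integer.

**Lemma 2.** *Let $\rho<r$ belong to a separated set, and let $t\ge1$ and $d$ be integers. If $t<(d+1)\rho$, then $t-1\le dr$.*

*Proof.* The hypothesis forces $d\ge0$. Choose $\beta=1+1/\gamma\in[\rho,r]$. Then $t<(d+1)\beta$, and both sides are multiples of $1/\gamma$. Therefore $t\le(d+1)\beta-1/\gamma=d\beta+1\le dr+1$. ∎

## 3 On the Incompatibility of EFX and fPO

We first give the two-agent lower bounds. We then turn the same obstruction into a reduction.

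### 3.1 Special Case with Two Agents

**Theorem 1.**

(a) *For every $\alpha>\varphi-1$, some two-agent instance with integer ratios has no $\alpha$-EFX and fPO allocation.*

(b) *For every $\alpha>1/2$, some two-agent instance with integer ratios has no $\alpha$-EFX, EF1 and fPO allocation.*

(c) *For all $r<r'$ in the same interval $I_h$, some two-agent instance with these ratios has no EFX and fPO allocation.*

**Instance 1.** Agent 1 has ratio $r'$ and agent 2 has ratio $r<r'$. There are $p\ge2$ goods that are large for both agents and $T\ge1$ goods that are small for both.

*Proof of Theorem 1.* By Lemma 1, an fPO allocation of Instance 1 has one of two forms.

- *Form A: agent 2 holds no large good.* Then $u_2(X_2)\le T$, while $u_2(X_1-g)\ge(p-1)r$ for every $g\in X_1$.
- *Form B: agent 2 holds a large good and all small goods.* Then $u_1(X_1)\le(p-1)r'$, while $u_1(X_2-g)\ge r'+T-1$ for a small good $g$.

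For (a), take $p=2$, $r=\lceil\varphi T\rceil$ and $r'=r+1$. The EFX factor in Form A is at most $T/r\le1/\varphi=\varphi-1$. In Form B it is at most $r'/(r'+T-1)$, which tends to $\varphi/(\varphi+1)=\varphi-1$ as $T\to\infty$.

For (b), take $p=2$, $r=T+1$ and $r'=T+2$. Form A violates EF1. The factor in Form B is at most $(T+2)/(2T+1)$, which tends to $1/2$.

For (c), take $p=T=h+2$ and use (1). Form A fails because $h+2<(h+1)r$. Form B fails because $(h+1)r'<r'+h+1$. ∎

### 3.2 General Case with Many Agents

**Theorem 2.** *Fix rationals $r<r'$ in the same interval $I_h$. Deciding whether an EFX and fPO allocation exists is NP-complete, even when one agent has ratio $r$ and all others have ratio $r'$.*

For any rational ratios the problem is in NP, since fPO can be tested by linear programming. For hardness we reduce from Vertex Cover [13], which asks whether a graph $G=(V,E)$ has a vertex cover of size at most $\kappa\le|V|$. Delete isolated vertices, add three disjoint new edges, and increase $\kappa$ by three. Now $\kappa\ge3$, $|V|\le2|E|$, and no vertex lies on every edge.

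**Instance 2.** Put $q=\kappa+h$. Agent $0$ has ratio $r$, and each edge $e\in E$ is an agent with ratio $r'$. There are $h+2$ *plain* goods, which are small for everyone. There are also $q|E|+\kappa$ *premium* goods, $|V|$ of which are identified with the vertices. All premium goods are large for agent $0$. All premium goods except the two endpoints of $e$ are large for agent $e$.

The next lemma completes the proof of Theorem 2.

**Lemma 3.** *Instance 2 has an EFX and fPO allocation if and only if $G$ has a vertex cover of size at most $\kappa$.*

*Proof.* **[Sufficiency]** Give agent $0$ all plain goods and exactly $\kappa$ premium goods that include a vertex cover. Give each edge agent $q$ of the remaining goods.

We may assume that no edge agent holds one of her endpoints. If $e$ holds her endpoint $v$, choose an edge $f$ not containing $v$. Since $q\ge3$, agent $f$ holds a good that is not an endpoint of $e$. Swapping it with $v$ reduces the number of misplaced goods.

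The weights $w_0=1$ and $w_e=r/r'$ certify fPO. By (1), agent $0$ has utility $\kappa r+h+2>qr$, so she envies nobody. Each edge agent has utility $qr'$ and does not envy another edge agent. At most $\kappa-1$ goods of $X_0$ are large for her, so she values $X_0-g$ at no more than $(\kappa-1)r'+h+2<qr'$.

**[Necessity]** Let $\mathbf X$ be EFX and fPO, and let $a$ be the number of premium goods in $X_0$. If $a<\kappa$, some edge agent holds at least $q+1$ premium goods. Agent $0$ strongly envies her, because $(\kappa-1)r+h+2<qr$. Thus $a\ge\kappa\ge3$, and $X_0$ contains a large good of every edge agent. By Lemma 1, edge agents hold only goods that are large for them. In particular, $X_0$ contains all plain goods.

Let $x_e=|X_e|$, and let $d_e\le2$ count the endpoints of $e$ in $X_0$. Removing a plain good from $X_0$ and applying EFX and (1) gives

$$x_er'\ge(a-d_e)r'+d_e+h+1>(a-d_e+h)r'.$$

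Since $x_e$ is an integer,

$$x_e\ge q+1-d_e+(a-\kappa).\tag{2}$$

Suppose that $x_e<q$ for some $e$. Then (2) forces $a=\kappa$, $d_e=2$ and $x_e=q-1$. The edge agents now hold $q|E|$ goods in total, so some $f$ has $x_f\ge q+1$. Both endpoints of $e$ lie in $X_0$, so all of $X_f$ is large for $e$. Hence $e$ strongly envies $f$, a contradiction.

Therefore $x_e\ge q$ for all $e$. Counting premium goods gives $a=\kappa$ and $x_e=q$ for all $e$. By (2), every $d_e\ge1$, so the vertices in $X_0$ form a cover of size at most $\kappa$. ∎

## 4 On Optimal Guarantees under fPO

We now match all three parts of Theorem 1, for any number of agents.

**Theorem 3.** *Every personalized bi-valued instance admits*

(a) *an fPO allocation that is $(\varphi-1)$-EFX;*

(b) *an fPO allocation that is EF1 and $\frac12$-EFX;*

(c) *an fPO allocation that is EFX, provided that its set of ratios is separated.*

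*For rational ratios, each can be computed in polynomial time.*

### 4.1 Technical Overview

Our method, *Promote&Fill*, has three ingredients.

1. **Matching step.** A greedy matching assigns large goods according to priorities. The other goods are represented by *tokens*. The priorities determine who may hold tokens, and they guarantee fPO.
2. **Filling step.** We gradually change the priorities and add tokens while preserving EFX. The process stalls only when an agent must surrender a large good and too few tokens remain to compensate her.
3. **Finishing step.** At that point, the better of making and not making the transfer is $(\varphi-1)$-EFX. For separated ratios exactly one good remains, and a second order on the priority changes lets us place it without violating EFX.

### 4.2 Preliminaries

Number the agents so that $r_1\ge\cdots\ge r_n$, and let $\Lambda=\{1,r_1,\ldots,r_n\}$.

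**Definition 1 (Slots and Promotions).** A *slot* is a pair $(k,i)$ with $0\le k\le m$ and $i\in N$. It stands for agent $i$'s $(k+1)$-th large good. A *promotion* is a triple $(k,\rho,i)$, where $(k,i)$ is a slot, $\rho\in\Lambda$ and $\rho<r_i$. Its *start* is $k\rho$ and its *deadline* is $(k+1)\rho$.

A promotion $(k',\rho',i')$ is *below* $(k,\rho,i)$ if $k'\le k$, $\rho'\le\rho$, and the first triple is lexicographically smaller. A set $P$ of promotions is *closed* if it contains everything below each of its members. The *grade* of slot $(k,i)$ under $P$ is the least $\rho\in\Lambda$ with $(k,\rho,i)\notin P$.

The grade of $(k,i)$ is at most $r_i$. For closed $P$ it is nonincreasing in $k$, and $(k,\rho,i)\in P$ exactly when $\rho\in\Lambda$ is less than the grade.

The *start order* sorts promotions by start, and the *deadline order* sorts them by deadline. Both break ties lexicographically. In either order a promotion comes after everything below it. Hence adding the first missing promotion to a closed set keeps it closed.

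Call a set of slots *independent* if its members can be matched to distinct goods, with $(k,i)$ matched into $L_i$. These sets form a transversal matroid [9].

Given a closed $P$, list the slots by decreasing grade, breaking ties lexicographically. Scan those of grade greater than $1$, and accept a slot whenever the accepted set stays independent. An agent's slots are interchangeable and appear in increasing order of $k$. Thus the accepted slots of agent $i$ are $(0,i),\ldots,(k_i-1,i)$ for some *count* $k_i\le m$.

Fix a matching of the accepted slots. It gives disjoint sets $A_i\subseteq L_i$ with $|A_i|=k_i$. The unmatched goods form the *pool*. The *level* $\ell_i$ of agent $i$ is the grade of $(k_i,i)$. She is *open* if $\ell_i=r_i$ and *blocked* otherwise.

Write $i\to j$ if $i\ne j$ and $A_j\cap L_i\ne\emptyset$. Agent $i$ *reaches* $j$ if there is a directed path from $i$ to $j$, possibly of length zero.

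**Proposition 1.** *Suppose that $i$ reaches $j$.*

(a) *If some pool good is large for $j$, then $\ell_i=1$.*

(b) *We have $r_j\ge\ell_i$.*

(c) *If $k_j\ge k_i+2$, then $i$ is open and $(k_j-1,r_i,j)\in P$.*

*Proof.* Let $S$ be the accepted set. Along a simple path from $i$ to $j$, let each agent other than $j$ take a good that is large for her from the next agent.

In (a), agent $j$ can also take the pool good. So $S\cup\{(k_i,i)\}$ is independent. Since $(k_i,i)$ was not accepted, it was not scanned, and its grade is $1$.

Parts (b) and (c) are immediate when $i=j$. Otherwise, the exchange shows that replacing $(k_j-1,j)$ by $(k_i,i)$ in $S$ preserves independence. Hence $(k_j-1,j)$ precedes $(k_i,i)$ in the list, since otherwise the latter would have been accepted. Its grade is therefore at least $\ell_i$, which proves (b).

If $k_j-1>k_i$, lexicographic tie-breaking forces that grade to exceed $\ell_i$. Thus $(k_j-1,\ell_i,j)\in P$. If $i$ were blocked, closedness would give $(k_i,\ell_i,i)\in P$, contrary to the definition of $\ell_i$. This proves (c). ∎

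**Definition 2 (State).** A *state* consists of a closed set $P$ and integer token counts $t_i\ge0$, with $t_i=0$ for blocked agents. Its *size* is $\sum_i(k_i+t_i)$, which must be at most $m$. A partial allocation *realizes* the state if each agent $i$ receives $A_i$ and $t_i$ pool goods.

By Proposition 1(a), pool goods are small for open agents. Thus agent $i$'s utility in any realization is her *value* $v_i=k_ir_i+t_i$. A realization of a state of size $m$ allocates all goods.

**Proposition 2.** *Every realization of a state of size $m$ is fPO.*

*Proof.* Let $\lambda_j=\max\{\ell_i:i\text{ reaches }j\}$ and $w_j=\lambda_j/r_j$. By Proposition 1(b), $1\le\lambda_j\le r_j$, so $w_j\le1$, with equality for open agents. Also, $i\to j$ implies $\lambda_i\le\lambda_j$.

Let $g\in A_j$, so $w_ju_j(g)=\lambda_j$. For another agent $i$, the quantity $w_iu_i(g)$ is $\lambda_i\le\lambda_j$ if $g\in L_i$, and is at most $1$ otherwise.

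Let $g$ be a pool good. If $g\in L_i$, then $\lambda_i=1$ by Proposition 1(a). Hence $w_iu_i(g)\le1$ for all $i$, and the open agent who receives $g$ attains $1$. The weights $w_i$ therefore certify fPO. ∎

**Proposition 3.** *Let $\mathbf X$ realize a state, let $z\ne y$ be agents, and let $g\in X_y$.*

(a) *If $t_y\ge1$, then $u_z(X_y-g)\le\frac{r_z}{\ell_z}(v_y-1)$.*

(b) *If $t_y=0$ and $u_z(X_y-g)>v_z$, then either $X_y\cap L_z=\emptyset$, or $z$ is open and $(k_y-1,r_z,y)\in P$.*

(c) *If $t_y=0$ and all members of $P$ have start at most $s$, then $u_z(X_y-g)\le\max\{v_z,s\}$.*

*Proof.* (a) If $\ell_z=1$ or $X_y\cap L_z=\emptyset$, each good of $X_y$ is worth at most $r_z/\ell_z$ to $z$. The claim then follows from $|X_y|\le v_y$. Otherwise, pool goods are small for $z$ and $z\to y$, so $r_y\ge\ell_z$. Hence

$$u_z(X_y-g)\le k_yr_z+t_y-1\le\frac{r_z}{\ell_z}(k_yr_y+t_y-1).$$

(b) If $X_y=A_y$ meets $L_z$, then $z\to y$. Moreover $(k_y-1)r_z>v_z\ge k_zr_z$, so Proposition 1(c) applies.

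(c) In the first alternative of (b), $u_z(X_y-g)=k_y-1$. This is the start of $(k_y-1,1,y)$, which lies in $P$ because slot $(k_y-1,y)$ was scanned. In the second, $u_z(X_y-g)\le(k_y-1)r_z$, which is again the start of a member of $P$. ∎

**Proposition 4.** *Let $P$ and $P\cup\{\pi\}$ be closed, where $\pi=(k,\rho,i)\notin P$. Adding $\pi$ has one of three effects.*

- ***Idle:*** *no count changes and no level decreases.*
- ***Expansion:*** *$\rho=1$, the count $k_i$ rises from $k$ to $k+1$, and no other count changes.*
- ***Transfer from $j$:*** *$k_i$ rises from $k$ to $k+1$, the count of one agent $j$ with $r_j=\rho$ and $1\le k_j\le k$ falls by one, and no other count changes.*

*In the last two cases, the set of open agents is unchanged. It excludes $i$ and, for a transfer, includes $j$.*

*Proof.* The only grade that changes is that of $(k,i)$. It rises from $\rho$ to the next element $\rho^+$ of $\Lambda$, so this slot moves forward in the list.

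Consider a slot $(k',j)$ that it overtakes. That slot cannot have grade $\rho^+$. If it did, it would be lexicographically after $(k,i)$, and $(k',\rho,j)\in P$ would imply $\pi\in P$. So it has grade $\rho$ and is lexicographically before $(k,i)$. If $r_j>\rho$, then $(k',\rho,j)$ is below $\pi$ and lies in $P$, contradicting its grade. Hence $r_j=\rho<r_i$. This gives $j>i$, and so $k'<k$.

If $\rho=1$, no slot is overtaken, and $(k,i)$ is appended to the scan. The effect is idle or an expansion.

If $\rho>1$, the scanned set is unchanged, and so is its rank, which is the number of accepted slots. A scanned slot is accepted exactly when the preceding slots do not span it. Thus only $(k,i)$ can become accepted, and only overtaken slots can cease to be accepted. The effect is idle or a transfer.

In the non-idle cases, agent $i$ has level at most $\rho$ both before and after, so she is blocked. In a transfer, both relevant slots of $j$ have index at most $k$. All their promotions are below $\pi$, so $j$ is open both before and after. No other level changes. ∎

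In particular, open agents stay open, so their tokens remain valid as promotions are added.

### 4.3 Promote&Fill Method

**Definition 3 (Balanced State).** A state is *balanced at $s\ge0$* if:

- (B1) promotions in $P$ have start at most $s$, and all others have start at least $s$;
- (B2) every open agent has $v_i\ge s$;
- (B3) every agent with $t_i\ge1$ has $v_i\le s+1$.

For a blocked agent $z$, the promotion $(k_z,\ell_z,z)$ is outside $P$, so $k_z\ell_z\ge s$. Together with (B2), this gives

$$v_z\ge\frac{r_z}{\ell_z}\,s\ge s\qquad\text{for every agent }z.\tag{3}$$

By (3), (B3) and Proposition 3, **every realization of a balanced state is EFX**.

> **Algorithm 1: Promote&Fill, Phase 1**
>
> Start with $P=\emptyset$, no tokens, and $s=0$. While the size is less than $m$:
>
> 1. Let $\pi$ be the first promotion outside $P$ in the start order, and let $\sigma$ be its start. If there is none, let $\sigma=\infty$.
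> 2. If some open agent has value less than $\sigma$, choose an open agent $x$ of least value. Set $s\leftarrow v_x$, give $x$ a token, and begin the next iteration.
> 3. Otherwise, set $s\leftarrow\sigma$, and let $\delta$ be $m$ minus the size. If adding $\pi$ would be a transfer from $j$ and $v_j-r_j+\delta<s$, stop and call the current state *critical*.
> 4. Add $\pi$ to $P$. If this is a transfer from $j$, give $j$ the fewest additional tokens, possibly none, that bring her value to at least $s$.

**Lemma 4.** *Phase 1 stops after polynomially many iterations. It ends in a balanced state that has size $m$ or is critical.*

*Proof.* The initial state is balanced at $0$. If no promotion remains, all agents are open, so Step 2 applies. By (B1) and (B2), the assignments in Steps 2 and 3 never decrease $s$, and they preserve balance. The token in Step 2 brings $v_x$ to $s+1$, as (B3) permits.

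Step 4 preserves (B1), since $\pi$ has start $s$. An agent who becomes open already has value at least $s$ by (3). In a transfer, agent $j$ is restored to at least $s$. If she receives additional tokens, her value is less than $s+1$. If she receives none, her value has fallen. Hence (B2) and (B3) hold. She needs at most $\delta$ tokens by the test in Step 3, so the size stays at most $m$.

Every completed iteration adds a token or a promotion. There are at most $m$ tokens and $n^2(m+1)$ promotions. ∎

### 4.4 Proof of Theorem 3

If Phase 1 reaches size $m$, any realization is EFX and fPO, and we are done. Assume that it stops at a critical state, with pending transfer $\pi=(k,\rho,i)$ from $j$. Then $s=k\rho$ with $k\ge1$, and $r_j=\rho$. Put

$$\eta=v_j-\rho+\delta.$$

We have $\eta<s$, $\rho\le s$ and $\delta\ge1$. Since $v_j\ge s$, we also have $\delta<\rho$.

#### 4.4.1 Arbitrary Ratios

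Give $j$ the $\delta$ missing tokens. Let $\mathbf X^-$ realize the resulting state without $\pi$, and let $\mathbf X^+$ realize it with $\pi$. Both states have size $m$, so both allocations are fPO. Both states satisfy (B1).

In $\mathbf X^+$, agent $j$ has value $\eta<s$. Every other agent satisfies (3), and (B3) holds. By Proposition 3, only $j$ can strongly envy anyone, and she values any other bundle minus a good at no more than $s$. Thus $\mathbf X^+$ is $(\eta/s)$-EFX.

In $\mathbf X^-$, every agent satisfies (3), and agent $j$ has value $\eta+\rho\le\eta+s$. By Proposition 3, only $j$ can be strongly envied, and $\mathbf X^-$ is $\frac{s}{s+\eta}$-EFX.

If $\eta/s\ge\varphi-1$, choose $\mathbf X^+$. Otherwise $s/(s+\eta)>1/\varphi=\varphi-1$, and we choose $\mathbf X^-$. This proves (a).

For (b), choose $\mathbf X^-$, which is $\frac12$-EFX because $\eta<s$. It remains to check EF1 toward $j$. Pick $g\in A_j$, which exists because $k_j\ge1$. The bundle $X^-_j-g$ consists of $k_j-1$ goods from $A_j$ and $t_j+\delta$ pool goods, and $(k_j-1)\rho+t_j+\delta=\eta$.

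Fix $z\ne j$. If $\ell_z=1$ or $X_j^-\cap L_z=\emptyset$, each of these goods is worth at most $r_z/\ell_z$ to $z$. Otherwise, pool goods are small for $z$, and $\rho\ge\ell_z$ by Proposition 1(b). In both cases,

$$u_z(X_j^--g)\le\frac{r_z}{\ell_z}\,\eta\le\frac{r_z}{\ell_z}\,s\le v_z.$$

This proves (b).

#### 4.4.2 Separated Ratios

The ratios $\rho<r_i$ cannot both lie in $I_0$, so $\rho\le2$. Since $1\le\delta<\rho$, we get $\delta=1$.

The critical state is therefore balanced at $s$, has size $m-1$, and has an open agent. We use only these three facts. Call its promotion set $P_0$, keep $s$ fixed, and release the symbols $\pi,k,\rho,i,j$ for reuse.

> **Algorithm 2: Promote&Fill, Phase 2**
>
> Repeat:
>
> 1. Let $x$ be an open agent of least value. Let $\pi=(k,\rho,i)$ be the first promotion outside $P$ in the deadline order.
> 2. If there is no such promotion, or if $(k+1)\rho>v_x+1$, give $x$ a token and stop.
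> 3. Add $\pi$ to $P$. If this is an expansion, stop. If it is a transfer from $j$, give $j$ one token and stop.

All iterations but the last are idle. During them we keep the same sets $A_z$, and all values are unchanged. The final state has size $m$, so a realization $\mathbf X$ is fPO. We show that it is EFX. Unless stated otherwise, all quantities refer to the final state.

**Case 1: Phase 2 stops in Step 2.** Removing the new good from $X_x$ gives a realization of the balanced state. Hence nobody strongly envies an agent other than $x$.

Let $D=v_x$ be the final value of $x$, and fix $z\ne x$. If $z$ is open, then $v_z\ge D-1$, and Proposition 3(a) rules out strong envy.

If $z$ is blocked, then $(k_z,\ell_z,z)\notin P$, so the stopping rule gives

$$|X_x|\le D<(k_z+1)\ell_z.$$

If $\ell_z=1$, then $|X_x|\le k_z$, and $z$ does not envy $x$. Otherwise, $\ell_z<r_z$ are both ratios of the instance, so Lemma 2 applies to them. There are two possibilities.

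- If $X_x\cap L_z=\emptyset$, Lemma 2 gives $u_z(X_x-g)=|X_x|-1\le k_zr_z$.
- Otherwise, pool goods are small for $z$ and $z\to x$, so $r_x\ge\ell_z$. Hence $t_x=D-k_xr_x<(k_z-k_x+1)\ell_z$. Lemma 2 gives $t_x-1\le(k_z-k_x)r_z$, and therefore $u_z(X_x-g)\le k_xr_z+t_x-1\le k_zr_z$.

Thus $\mathbf X$ is EFX.

**Case 2: Phase 2 stops in Step 3.** Let $(k,\rho,i)$ be the last promotion and $D=(k+1)\rho$. Since it is outside $P_0$, we have $k\rho\ge s$. Every promotion added in Phase 2 has deadline at most $D$.

Just before the last step, every open agent had value at least $D-1$. That step preserves the set of open agents. Among their values it changes only $v_j$, in a transfer, lowering it by $\rho-1$. Since $r_j=\rho$, we obtain

$$v_z\ge D-r_z\quad\text{and}\quad v_z\ge k\rho\ge s\qquad\text{for every open }z.\tag{4}$$

Promotions outside $P$ still have start at least $s$, so (3) holds for all agents.

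Condition (B3) also still holds. In a transfer, $j$ already held a token, since otherwise her old value would be at most $k\rho<D-1$. Her value was thus at most $s+1$, and it has fallen. By Proposition 3(a), nobody strongly envies an agent who holds tokens.

Now let $t_y=0$ and $g\in X_y$. For $z\ne y$, we show that $u_z(X_y-g)\le v_z$ in both alternatives of Proposition 3(b).

First, suppose that $z$ is open and $(k_y-1,r_z,y)\in P$. If this promotion is in $P_0$, then $(k_y-1)r_z\le s\le v_z$. Otherwise its deadline $k_yr_z$ is at most $D$, and (4) gives $(k_y-1)r_z\le D-r_z\le v_z$.

Second, suppose that $X_y\cap L_z=\emptyset$, so that we need $k_y-1\le v_z$. If $y\ne i$, then slot $(k_y-1,y)$ was already accepted under $P_0$. Hence $(k_y-1,1,y)\in P_0$ and $k_y-1\le s\le v_z$.

If $y=i$, we need $k\le v_z$. This follows from (4) when $z$ is open, and is clear when $k_z\ge k$. In the remaining case, $z$ is blocked and $k_z<k$. The promotion $(k_z,\ell_z,z)$ is outside $P$, so it follows $(k,\rho,i)$ in the deadline order. As ties favor the smaller first coordinate,

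$$(k_z+1)\ell_z>(k+1)\rho\ge k+1.$$

In particular $\ell_z>1$, and Lemma 2 gives $k\le k_zr_z=v_z$. Thus $\mathbf X$ is EFX, which proves (c).

**Running time.** Each phase has polynomially many iterations, and each scan uses at most $n(m+1)$ bipartite matching tests. All values, starts and deadlines have the form $k\rho+t$, with $\rho\in\Lambda$ and integers $0\le k,t\le m+1$. The choice in Sect. 4.4.1 can be made by comparing $\eta/s$ with $s/(s+\eta)$. The method therefore runs in polynomial time for rational ratios. ∎

## 5 Discussions and Future Work

Under personalized bi-valued utilities, PO costs nothing in terms of EFX [8], while the worst-case factor under fPO is exactly $\varphi-1$. The loss disappears precisely for separated sets of ratios. In both statements, two agents who agree on the large goods already form the worst case.

A natural next question is whether this remains true for each fixed non-separated set $R$. That is, does Instance 1 determine the best EFX factor attainable under fPO with ratios in $R$? Our proofs also rely on positive small values and equal entitlements. For a single ratio, weighted EFX is compatible with fPO [16], and it would be interesting to find the counterpart of separation for unequal entitlements.
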